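# A near-linear approximation algorithm for $d$-dimensional bin packing with absolute approximation factor $d/4+O(1)$

Claude

*Autonomous unpublished manuscript*

**Abstract**

For every fixed $d$ we present a deterministic algorithm for $d$-dimensional vector bin packing which runs in time $n(\log n)^{O(1)}$ on a real RAM and has absolute approximation factor $d/4+9$. We also obtain the factor $\frac32+\varepsilon$ for $d=2$, and the factor $O(\sqrt d)$ for polynomially bounded weights. Under two average-case hypotheses, stating that 3SUM solutions and simplices of sparse random hypergraphs cannot be listed in almost linear time, no algorithm with running time $n^{1+o(1)}$ has a factor below $(d-1)/4$, $\frac32$ and $\lfloor\sqrt d\rfloor/2$, respectively, even asymptotically.

*Keywords:* Bin packing; Vector packing; Approximation algorithm; Fine-grained complexity

## 1. Introduction

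In the $d$-dimensional (vector) bin packing problem each of $n$ objects consumes $d$ resources, such as weight and volume, and the objects must be distributed over as few identical bins as possible. An algorithm has *absolute* approximation factor $\rho$ if it never uses more than $\rho\cdot\mathrm{opt}$ bins. It has *asymptotic* factor $\rho$ if it uses at most $\rho\cdot\mathrm{opt}+o(\mathrm{opt})$ bins. Throughout, $d$ is fixed.

For $d=1$, speed costs nothing in terms of these factors. Berghammer and Reuter [5] (see also [21]) attain the absolute factor $\frac32$ in linear time, and no polynomial algorithm does better unless $P=NP$. Fernandez de la Vega and Lueker [12] attain the asymptotic factor $1+\varepsilon$ in linear time. We ask what happens when there is more than one resource.

The method of [12] then gives the factor $d+\varepsilon$, and Yao [20] proved that decision trees of depth $o(n\log n)$ cannot beat $d$. For $d=2$, Kellerer and Kotov [17] reach the absolute factor $2$ in time $O(n\log n)$. We know of no near-linear algorithm with a factor below $d$. Polynomial time allows much more: $O(\log d)$ [9], $1+\ln d+\varepsilon$ [2], $(d+1)/2+\varepsilon$ [3] and, for $d=2$, $\frac43+\varepsilon$ [18]. These are asymptotic factors, and the order $\log d$ is optimal unless $P=NP$ [19].

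Our results are the following.

| Instances | Absolute factor attained in time $n(\log n)^{O(1)}$ | Conditional lower bound on the asymptotic factor in time $n^{1+o(1)}$ |
|---|---|---|
| $d=2$ | $\frac32+\varepsilon$ | $\frac32$ |
| real weights | $d/4+9$ | $(d-1)/4$ |
| polynomially bounded weights | $O(\sqrt d)$ | $\lfloor\sqrt d\rfloor/2$ |

The upper bounds are unconditional. The first lower bound assumes that random 3SUM instances cannot be solved in almost linear time. The other two assume the same about listing the simplices of a sparse random hypergraph. Under these hypotheses, the best near-linear factor is determined exactly for $d=2$, and up to an additive constant for real weights in every dimension. It is then worse than the polynomial-time factor already for $d=2$, and exponentially worse for large $d$.

The constant $\frac14$ arises as follows. The difficult objects are those which almost fill some coordinate. An object which fills one coordinate imposes only one-sided conditions on its companions, and such objects can be grouped greedily, four to a bin. An object which fills two coordinates can bound the same quantity from above and below, and so can impose an equation. A bin may hold $d/2$ such objects. Fitting pairs of them can be found by matching, whereas finding fitting triples amounts to listing simplices.

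Section 2 specifies the problem. Section 3 gives an algorithm which competes with a restricted class of solutions. In Section 4 we refine it to obtain the three factors asymptotically, and in Section 5 we make them absolute. Section 6 contains the lower bounds.

## 2. The problem specification

An instance is a set $U$ of $n$ objects. Each $u\in U$ has a non-zero weight $w(u)=(u_1,\dots,u_d)\in[0,1]^d$. For a set $X$ we put $w(X)=\sum_{u\in X}w(u)$ and write $w_i(X)$ for its $i$th coordinate. A *bin* is a set $B$ with $w(B)\le\mathbf 1$. A *solution* is a partition of $U$ into bins, and $\mathrm{opt}$ is the least size of a solution. The weights are *polynomially bounded* if all coordinates are multiples of $1/c$ for an integer $c\le n^{O(1)}$.

Our machine is the real RAM, with unit cost for the four arithmetic operations and comparisons of reals. *Near-linear* means $n(\log n)^{O(1)}$, with constants depending on $d$ and the accuracy parameters.

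We use two small constants $\beta,\theta\in(0,\frac14]$ and put $\delta=\theta^2$. The constants hidden in $O(\beta)$ and $O(\theta)$ depend only on $d$, and that in $O(\sqrt d)$ is absolute. Additive terms $O(1)$ may depend on all parameters.

The *mass* of an object is $\|u\|=\sum_iu_i$. The mass $\|X\|$ of a set is the total mass of its objects, and $V=\|U\|$. A bin has mass at most $d$.

Following an idea of [3], we call a bin $B$ *simple* if $|B|\le2$, or if $w_i(B)\le1-\delta$ for all but at most one coordinate $i$. Let $\mathrm{sim}(U)$ be the least size of a solution consisting of simple bins.

**Lemma 2.1.** *Every set $X$ can be packed into at most $4\|X\|+1$ simple bins in linear time. Hence $V/d\le\mathrm{opt}\le\mathrm{sim}(U)\le4V+1$.*

**Proof.** Pack objects of mass at least $\frac14$ alone. Collect the others, closing a bin as soon as its mass reaches $\frac14$. Such a bin has mass below $\frac12$. □

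We call a set *light* if its mass is at most $8d\theta$.

**Lemma 2.2.** *Let $S$ be a subset of a bin with $w_i(S)\ge\theta/2$ and $u_i<\delta$ for all $u\in S$. Then $S$ has a light subset $R$ with $w_i(R)\ge\delta$.*

**Proof.** Cut off groups whose $i$th coordinate lies in $[\delta,2\delta)$ until less than $\delta$ remains. This gives at least $1/(4\theta)-\frac12\ge1/(8\theta)$ groups of total mass at most $d$. Take one of least mass. □

## 3. An algorithm for simple solutions

The algorithm of this section, called Simple, rounds the objects, guesses the bins with more than two objects, and finds the pairs by matching. There may be quadratically many fitting pairs, so the matching is computed on a compressed graph, in the spirit of [11].

**Lemma 3.1.** *Let a graph with $r$ vertices be given as a union of complete bipartite graphs, loops being ignored, whose vertex sets have total size $R=r(\log r)^{O(1)}$. For every constant $\eta>0$, a matching within $\eta r$ edges of the maximum can be computed deterministically in time $r(\log r)^{O(1)}$.*

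**Proof.** Put $\lambda=\eta r/(2R)$. On any $s$ vertices one can construct, in time $s(\lambda^{-1}\log s)^{O(1)}$, a graph in which any two disjoint sets of more than $\lambda s$ vertices are joined by an edge. This follows from the expander mixing lemma, applied to a power of the Margulis expander [15]. Place such a graph on the disjoint union of the two sides of each bipartite graph, and keep only the edges between the sides.

Assign each edge of a maximum matching to a bipartite graph containing it. In a bipartite graph with $s$ vertices, the assigned edges have equally many ends on both sides. A maximal matching of kept edges between these ends leaves at most $\lambda s$ of them uncovered on either side. So the kept edges contain a matching within $\lambda R=\eta r/2$ edges of the maximum.

Finally, apply the algorithm of [10]. For every constant $\eta'>0$ it finds a matching of at least $1-\eta'$ times the maximum size in time linear in the number of edges. □

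We now round the objects, using the linear grouping of [12]. Let $\gamma>0$ be a constant fixed below. An object is *tiny* if $\|u\|<\gamma$ and *coarse* otherwise. Put
$$\mu(u)=\min\{\|u\|,\gamma\},\qquad \bar u=w(u)/\mu(u).$$
A *class* consists of the tiny objects, or of the coarse objects, whose vectors $\bar u$ lie in one cell of the grid with side $\delta/d$. For a class $Z$ put $h_Z=\beta\mu(Z)$ if $Z$ is tiny and $h_Z=\beta\gamma\mu(Z)$ if $Z$ is coarse.

For each coordinate $i$, lay the objects of $Z$ out as consecutive half-open intervals of lengths $\mu(u)$, in order of non-decreasing $\bar u_i$. The *thresholds* are the values $\bar u_i$ at the points $0,h_Z,2h_Z,\dots$, together with the largest value. The objects strictly between two consecutive thresholds have total length at most $h_Z$.

Let $q(u)$ arise from $\bar u$ by rounding each coordinate up to a threshold. The *type* of $u$ consists of its class and $q(u)$. The number of tiny types has a constant bound $T$ which does not depend on $\gamma$. We fix $\gamma=\beta/T$. The number of all types is then bounded by a constant as well.

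A *configuration* assigns an integer $a_t\ge0$ to each type $t$, with rounded vector $q_t$, such that $\sum_ta_t\gamma q_t\le\mathbf 1$. It offers $a_t$ *slots* to a coarse type, each for one object, and an *allowance* of mass $a_t\gamma$ to a tiny type. Any filling of the slots and allowances is a bin, since $w(u)\le\mu(u)q(u)$. As $\|q_t\|\ge1$, we have $\sum_ta_t\le d/\gamma$. So the number $C$ of configurations is bounded by a constant.

**Lemma 3.2.** *Consider $s$ disjoint bins, each of weight at most $1-\delta$ in all but at most one coordinate. There are $s$ configurations which provide slots for all but $d\beta V$ of their coarse objects, and allowances for all but $d\beta V+\beta s$ of their tiny mass.*

**Proof.** Give each bin a *kind* $i$ such that its weight is at most $1-\delta$ in the coordinates other than $i$. Fix a class $Z$ and a kind $i$. Lay out, as above, the objects of $Z$ which lie in bins of kind $i$. Let $h=h_Z$, rounded down to a multiple of $\gamma$ if $Z$ is coarse. The objects strictly between two consecutive thresholds still have total length at most $h$.

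If $u$ covers the point $x$ and $u'$ covers $x+h$, then $q_i(u)\le\bar u'_i$. Otherwise $u$, $u'$ and all objects between them would lie strictly between two consecutive thresholds, although their total length exceeds $h$. Moreover, $q_j(u)\le\bar u'_j+\delta/d$ for every $j$, because both objects belong to one cell.

Move the material at each point $x$ to the bin which held the point $x+h$, and discard the last stretch of length $h$. Do this for all classes and kinds. Coarse objects move as a whole, while tiny ones may be split.

The rounded weight of a bin of kind $i$ is now at most its former weight in coordinate $i$. In the other coordinates it exceeds the former weight by at most $(\delta/d)\cdot d=\delta$. So it is at most $\mathbf 1$. There are at most $V/\gamma$ coarse objects, of which we discarded at most a fraction $d\beta\gamma$. The discarded tiny mass is at most $d\beta V$.

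Finally, round the mass of each tiny type in each bin down to a multiple of $\gamma$. This loses at most $T\gamma=\beta$ per bin. □

The algorithm Simple tries all ways of assigning multiplicities to the configurations such that each is a multiple of $\lceil\beta V/C\rceil$ and their sum $x$ is at most $5V+C+1$. There are $O(1)$ such choices. For each it performs the following steps, and it returns the best result.

1. Open $x$ bins with the chosen configurations. Fill the allowances greedily with tiny objects. If an object of some type remains, then each allowance of that type has less than $\gamma$ unused.
2. Form a graph on the coarse objects and the slots. Join an object to each slot of its type, and join two objects if they fit together. Compute a matching $M$ within $\beta(V+1)$ edges of the maximum.
3. Put objects into the slots they are matched to. Give a new bin to each matched pair of objects and to each unmatched coarse object. Pack the remaining tiny objects by Lemma 2.1.

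**Theorem 3.3.** *Simple runs in near-linear time and returns a solution with at most $\mathrm{sim}(U)+O(\beta)V+O(1)$ bins.*

**Proof.** The graph has $O(V+1)$ vertices. The edges to slots form one complete bipartite graph per type. An object $v$ fits with $u$ if and only if $w(v)\le\mathbf 1-w(u)$. A range tree [4] expresses the answer to this query as a union of $O(\log^dn)$ canonical sets, and all canonical sets together have size $O(n\log^dn)$. Each canonical set forms a complete bipartite graph with the queries which use it. Hence Lemma 3.1 applies, and the running time is near-linear.

If there are $L$ coarse objects and tiny mass $y$ remains after step 1, at most
$$x+(L-|M|)+4y+1$$
bins are used. Take a smallest solution consisting of simple bins. Let $p$ of its bins have at most two objects, and apply Lemma 3.2 to the other $s$ bins. Rounding the multiplicities up gives one of the choices tried, with $x\le s+\beta V+C$.

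For this choice, the slots from Lemma 3.2 and the pairs in the $p$ bins yield a matching. Therefore $L-|M|\le p+d\beta V+\beta(V+1)$. Furthermore,
$$y\le2\gamma p+(d\beta V+\beta s)+T\gamma x=O(\beta)V+O(1).$$
Since $p+s=\mathrm{sim}(U)$, the claim follows. □

## 4. Refinement to a $(d/4+O(1))$-approximation algorithm

Since $V\le d\cdot\mathrm{opt}$, the error term of Theorem 3.3 is $O(\beta)\,\mathrm{opt}+O(1)$. It remains to compare $\mathrm{sim}$ with $\mathrm{opt}$. We do so by splitting the bins of an optimal solution. We may set aside up to $d$ light sets per bin, since by Lemma 2.1 these need only $O(\theta)\,\mathrm{opt}+1$ simple bins altogether.

The first estimate corresponds to the factor of [3], and is the one we need for $d=2$.

**Theorem 4.1.** *We have $\mathrm{sim}(U)\le\big((d+1)/2+O(\theta)\big)\mathrm{opt}+2$.*

**Proof.** Let $B$ be a bin. Say that $R\subseteq B$ *relieves* coordinate $i$ if $w_i(B\setminus R)\le1-\delta$. An object with $u_i\ge\delta$ relieves $i$. If there is no such object, then the empty set or the light set of Lemma 2.2 relieves $i$.

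Removing a relieving object or light set for each of $d-1$ coordinates leaves a simple bin. The removed objects can be packed in pairs. For odd $d$ this gives at most $(d+1)/2$ bins. For even $d$ there are three cases.

- Some coordinate is relieved by a light set. Include it among the $d-1$ coordinates. Then at most $d-2$ objects must be paired, and $d/2$ bins suffice.
- Some coordinate is relieved by an object with all coordinates at most $\frac12$. Include this coordinate and set the object aside. The rest needs $d/2$ bins. Objects set aside in this way are paired across different bins.
- Neither holds. Then the objects with all coordinates at most $\frac12$ have all coordinates below $\delta$. By Lemma 2.2 their total weight is below $\theta/2$ in each coordinate, so they form a light set. There are at most $d$ other objects, and these fit into $d/2$ pairs. □

To do better for large $d$, say that $u$ *owns* coordinate $i$ if $u_i>1-\theta$. The *rank* of $u$ is the number of coordinates it owns. Within a bin each coordinate has at most one owner, and a coordinate without owner is called *free*.

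**Lemma 4.2.** *The objects of rank $0$ in a bin with $r$ free coordinates can be split into at most $d$ light sets and $\chi$ simple bins, where $\chi(\chi-1)/2\le r$.*

**Proof.** In an owned coordinate these objects weigh less than $\theta$ together. Consider a free coordinate $i$ in which they weigh more than $1-\delta$. If two of them have $u_i\ge\delta$, join two such objects by an edge. Otherwise those with $u_i<\delta$ weigh more than $\theta-\delta\ge\theta/2$, and we remove the light set of Lemma 2.2.

The resulting graph has at most $r$ edges, so its chromatic number $\chi$ satisfies the stated inequality. Each colour class misses an end of every edge. Without the light sets it therefore weighs at most $1-\delta$ in every coordinate. □

Objects of rank $1$ are treated in a preparatory phase. A set $Q$ of four such objects, owning four different coordinates, is *roomy* if
$$v_i\le(1-u_i)/3\quad\text{whenever }u\in Q\text{ owns }i\text{ and }v\in Q\setminus\{u\},\tag{1}$$
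$$w_j(Q)\le1-\theta/4\quad\text{whenever no object of }Q\text{ owns }j.\tag{2}$$

The *shape* of an object of rank $1$ consists of its owned coordinate and its weight rounded up to multiples of $\theta/16$. Four shapes are *admissible* if their owned coordinates $i_1,\dots,i_4$ are different and their rounded weights sum to at most $1$ in every other coordinate. By (2), the shapes of a roomy set are admissible.

Let $W$ be the set of unpacked objects, initially $U$. For each of the $O(1)$ admissible choices of shapes, let $L_a$ list the objects of $W$ of the $a$th shape by non-decreasing coordinate $i_a$, and run the following program.

```
Quadruples(L1, L2, L3, L4)
  while all four lists are non-empty do
    for a := 1 to 4 do u[a] := first object of La od;
    if there are a ≠ b such that, in coordinate ib,
         weight of u[a] > (1 − weight of u[b]) / 3
      then delete u[a] from La
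      else output the bin {u[1], u[2], u[3], u[4]};
           delete these objects from the lists and from W fi od
```

The deletion rule is an instance of arc consistency for max-closed constraints [16].

**Theorem 4.3.** *The preparatory phase takes time $O(n\log n)$ and outputs only bins. Afterwards $W$ contains no roomy set.*

**Proof.** Every iteration shortens a list. An output set is a bin, by (1) in the four owned coordinates and by admissibility in the others.

As loop invariant we use the following: every subset of $W$ which has the four given shapes and satisfies (1) is contained in the lists. It holds initially, and the else-branch clearly maintains it. In the then-branch, $u[b]$ leaves the most room in coordinate $i_b$ among all objects of $L_b$. So $u[a]$ violates (1) with every object of $L_b$, and its deletion maintains the invariant.

On termination some list is empty, so no such subset exists. Since $W$ only shrinks, none can appear later. □

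**Theorem 4.4.** *The preparatory phase, followed by Simple on $W$, uses at most*
$$\big(d/4+33/4+O(\theta)+O(\beta)\big)\mathrm{opt}+O(1)$$
*bins.*

**Proof.** Consider a bin $B$ of an optimal solution, with $r$ free coordinates. Let it contain $a$ objects of rank at least $2$, $f$ objects of rank $1$ packed in the preparatory phase, and $b$ objects of rank $1$ in $W$. Then
$$2a+f+b+r\le d.\tag{3}$$

We bound $b$ by means of a graph on the last $b$ objects. Join $u$ and $v$ if they violate (1). For the coordinate owned by $u$ at most two objects $v$ do so, since $B$ is a bin. In addition, for each free coordinate, join the two objects which are heaviest in it. This gives at most $2b+r$ edges.

An independent set $Q$ of size four would be roomy. It satisfies (1) by construction. If $j$ is owned by an object of $B\setminus Q$, then $w_j(Q)<\theta$. If $j$ is free and $v$ is the second heaviest vertex in coordinate $j$, then
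$$w_j(Q)\le\min\{1-v_j,\;1-\theta+3v_j\}\le1-\theta/4.$$
So by Theorem 4.3 there is no such $Q$. Turán's theorem gives $b(b-3)/6\le2b+r$, that is, $b(b-15)\le6r$. Hence $b\le15+2r/5$.

The number $\chi$ of Lemma 4.2 satisfies $\chi\le4+3r/20$, because $3\chi^2-43\chi+160>0$ for all $\chi$.

Charge to $B$ a quarter of a bin for each of the $f$ objects. Pack the $a+b$ objects in pairs, and the objects of rank $0$ by Lemma 4.2. Apart from the light sets, the total is, by (3), at most
$$\frac f4+\frac{a+b+1}2+\chi\;\le\;\frac d4+\frac{b-r}4+\frac12+\chi\;\le\;\frac d4+\frac{33}4.$$
Summing over $B$ bounds the number of bins of the preparatory phase plus $\mathrm{sim}(W)$. Now apply Theorem 3.3. □

For polynomially bounded weights we can afford to round the objects of positive rank as well.

**Theorem 4.5.** *For polynomially bounded weights, a solution with $O(\sqrt d)\,\mathrm{opt}+O(1)$ bins can be computed in near-linear time.*

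**Proof.** Pack the objects of rank $0$ by Simple. By Lemma 4.2 this stays within the bound if $\beta$ and $\theta$ are small enough.

For the other objects, round each coordinate $z$ up by at most $\min\{z,1-z\}/(2d)$. Two geometric progressions, approaching $0$ and $1$, provide a set of $O(d\log c)$ target values. So there are only $(\log n)^{O(1)}$ rounded vectors. For $t=d,d-1,\dots,1$, go through all multisets of $t$ rounded vectors with sum at most $\mathbf 1$. For each, output bins of that form as long as the objects are available.

Consider the $h\le d$ objects of positive rank which remain of an optimal bin after round $t$. For each coordinate, join the two which are heaviest in it. We claim that an independent set $Q$ still fits after rounding.

Fix a coordinate $i$ with heaviest objects $u$ and $v$, where $u_i\ge v_i$, and put $\sigma=1-w_i(Q)$. Since $Q$ misses $u$ or $v$, we have $\sigma\ge v_i$. Each object of $Q$ other than $u$ thus grows by at most $\sigma/(2d)$. If $u\in Q$, then $1-u_i\le d\sigma$, so $u$ grows by at most $\sigma/2$. This proves the claim.

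Hence there is no independent set of size $t$. By Turán's theorem there is one of size at least $h^2/(2d+h)\ge h^2/(3d)$, so $h<\sqrt{3dt}$.

Let $H_t$ be the number of objects of positive rank remaining after round $t$, and $H_{d+1}\le d\cdot\mathrm{opt}$ their initial number. Then $H_1=0$, and the number of bins is
$$\sum_{t=1}^d\frac{H_{t+1}-H_t}t=\frac{H_{d+1}}d+\sum_{t=2}^d\frac{H_t}{t(t-1)}=O(\sqrt d)\,\mathrm{opt}.\qquad\square$$

## 5. The final version of the algorithm

To remove the additive constants we treat instances with a small optimum separately.

**Lemma 5.1.** *For every constant $m$ there is a linear-time algorithm which finds a solution with at most $m+1$ bins whenever $\mathrm{opt}\le m$.*

**Proof.** We may assume $V\le dm$. Put $\kappa=1/(4dm)$, and let $\gamma'$ be a constant fixed below. Only $O(1)$ objects have mass at least $\gamma'$, so we can try all their assignments to $m$ bins. Consider the assignment made by an optimal solution, and let $c_{bi}$ be the capacity it leaves in coordinate $i$ of bin $b$.

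For every other object put $z_{bi}(u)=u_i/(c_{bi}\|u\|)$, where $0/0=0$ and $z/0=\infty$ for $z>0$. A set of such objects fits into bin $b$ if and only if
$$\sum_u\|u\|\,z_{bi}(u)\le1\quad\text{for all }i.\tag{4}$$
Call $u$ *forbidden* for $b$ if some $z_{bi}(u)$ exceeds $1/\kappa$. By (4), the objects forbidden for their own optimal bin have total mass at most $\kappa dm$.

The *profile* of $u$ records, for each $b$, either that $u$ is forbidden or the values $z_{bi}(u)$ rounded up to multiples of $\kappa/d$. The number $T'$ of possible profiles does not depend on $\gamma'$. We fix $\gamma'=1/(4T'm)$.

Without the forbidden objects, the optimal solution satisfies (4) for the rounded values with right-hand side $1+\kappa$. Divide the mass of each profile in each bin by $1+\kappa$, and round it down to a multiple of $\gamma'$. The resulting allowances satisfy (4) for the rounded values. They miss a total mass of at most $2\kappa dm+T'm\gamma'$.

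We try all $O(1)$ systems of allowances and fill them greedily, which wastes at most $T'm\gamma'$ more. For the right choice the remaining mass is at most $1$, so the remaining objects fit into one bin. □

**Theorem 5.2.** *For all fixed $d\ge2$ and $\varepsilon>0$ there is a deterministic near-linear algorithm with absolute approximation factor*
$$\min\{(d+1)/2+\varepsilon,\;d/4+9\}.$$
*For polynomially bounded weights there is one with absolute factor $O(\sqrt d)$.*

**Proof.** Let $\rho>\frac32$ be the factor claimed. For sufficiently small $\beta$ and $\theta$, Theorems 3.3, 4.1, 4.4 and 4.5 give at most $\rho'\,\mathrm{opt}+O(1)$ bins with $\rho'<\rho$. This is at most $\rho\cdot\mathrm{opt}$ as soon as $\mathrm{opt}$ exceeds some constant $m_0$.

In addition, test whether $U$ is a bin, run Lemma 5.1 for $m=2,\dots,m_0$, and return the best solution found. For $2\le\mathrm{opt}\le m_0$ it has at most $\mathrm{opt}+1\le\frac32\mathrm{opt}$ bins. □

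## 6. Lower bounds

A *listing problem* is given by finite abelian groups $X_1,\dots,X_k$ and a subgroup $\Sigma$ of their product, whose elements we call *witnesses*. The input consists of $k$ lists, the $i$th containing $m$ independent uniform elements of $X_i$. The task is to report all witnesses whose $k$ components occur in the respective lists. We call the problem *easy* if a randomized algorithm does so in time $m^{1+o(1)}$ with probability $1-o(1)$. The machine model is that of the packing algorithm under consideration.

We need two such problems.

- *3SUM.* Here $k=3$ and $X_i=\mathbb Z_M$ with $M=m^3$. The witnesses are the triples with sum zero.
- *$k$-Simplex*, for $k\ge3$, with a parameter $\alpha\in(0,\frac12)$. The *face of colour $i$* of a tuple in $\mathbb Z_N^k$ arises by omitting position $i$, and $X_i$ is the group of all such faces. A witness consists of the $k$ faces of one tuple, and $m=\lfloor N^{k-2+\alpha}\rfloor$.

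**Hypothesis A.** 3SUM is not easy.

**Hypothesis B$_k$.** For some $\alpha\in(0,\frac12)$, $k$-Simplex is not easy.

Hypothesis B$_3$ concerns listing the triangles of a sparse random graph. We introduce B$_k$ as an average-case counterpart of the hypothesis that simplices cannot be detected in linear time, which is used in the theory of conjunctive queries [6]. The obvious algorithm takes about $mN^\alpha$ steps. The quadratic 3SUM hypothesis and the dense hyperclique hypothesis have recently been refuted [1,7], but the running times obtained there are far from linear.

An *encoding* of a listing problem consists of a subset $\Sigma'\subseteq\Sigma$ with $|\Sigma'|\ge|\Sigma|/2$ and a near-linear procedure. The procedure assigns weights to any given collection of objects, each being an element of some $X_i$ labelled with its colour $i$. We require three properties.

- **(E1)** No bin has more than $k$ objects, and the components of an element of $\Sigma'$ form a bin.
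- **(E2)** Any three objects which fit together are components of a unique witness, computable from them in constant time.
- **(E3)** Draw $t$ elements of $\Sigma'$ independently and uniformly, where $t\le m$ and $t\to\infty$. The expected number of triples of their components which fit together, but do not come from a single draw, is $o(t)$.

**Lemma 6.1.** *There are encodings of*

1. *3SUM in dimension $2$, with $c=600m^3$;*
2. *$k$-Simplex in dimension $k(k-1)$, with $c=4N^{k-2}$;*
3. *$k$-Simplex in dimension $2k$, with real weights.*

**Proof.** *Part 1.* Represent residues by $0,\dots,M-1$. Let $\Sigma'$ consist of the triples with integer sum $M$. These make up at least half of $\Sigma$. Put $(o_1,o_2,o_3)=(10M,30M,-41M)$. An element $x$ of colour $i$ gets the weight
$$\big(\tfrac13+z,\ \tfrac13-z\big),\qquad z=(x+o_i)/(600M).$$
All coordinates exceed $\frac14$, so no four objects fit together. Three objects fit if and only if their values $z$ sum to zero. Then their offsets sum to a number in $(-3M,0]$. This forces three different colours and integer sum $M$, which proves (E1) and (E2).

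Among three components not all from one draw, one comes from a draw of its own. For uniform draws from $\Sigma$ they sum to zero with probability $1/M$. For draws from $\Sigma'$ the probability is thus at most $8/M$. So the expectation in (E3) is at most $8t^3/M\le8$.

*Parts 2 and 3.* We take $\Sigma'=\Sigma$ and construct weights with the following property:

$(*)$ A set of faces is a bin if and only if its colours are different and any two of its faces agree in all positions which both possess.

This implies (E1) and (E2), since two faces of different colours determine the tuple.

It also implies (E3). Three faces of different colours from three different draws belong to one tuple with probability $N^{3-2k}$. If two come from the same draw, the third agrees with them with probability $N^{1-k}$. The expectation is therefore
$$O\big(t^3N^{3-2k}+t^2N^{1-k}\big)=O\big(tN^{2\alpha-1}+tN^{\alpha-1}\big)=o(t).$$

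For part 2, use one coordinate for each ordered pair $(p,j)$ of different colours. For a face of colour $p$ or $j$, read its positions other than $p$ and $j$ as an integer below $N^{k-2}$, and let $z$ be this integer divided by $c$. In coordinate $(p,j)$, the face weighs $\frac34-z$ if its colour is $p$, and $\frac14+z$ if its colour is $j$. Other faces weigh $0$ there.

Two faces of colour $p$ do not fit together. The coordinates $(p,j)$ and $(j,p)$ together express that faces of colours $p$ and $j$ have the same value $z$. This proves $(*)$.

For part 3, regard positions cyclically and give each colour $p$ two coordinates. As in the lower bound constructions of [20,3], the weights range over many scales.

A face $f$ of colour $p$ defines the word $x(f)=(f_{p+1},\dots,f_{p+k-1})$. A face $g$ of colour $j\ne p$ defines the possibly empty word $y(g)=(g_{p+1},\dots,g_{j-1})$. Pad $y(g)$ to length $k-1$ with the smallest letter to obtain $y^-(g)$, and with the largest letter to obtain $y^+(g)$. Then $y(g)$ is a prefix of $x(f)$ if and only if
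$$y^-(g)\le x(f)\le y^+(g)$$
in lexicographic order.

Number the distinct words of length $k-1$ which occur here from $1$ to $R$, in lexicographic order. For the word $z$ with number $e$, put $A(z)=k^{e-R-1}$ and $A'(z)=k^{-e}$. This takes one sorting step and $O(R)$ arithmetic operations. In the two coordinates of colour $p$,
$$f\text{ weighs }\big(1-A(x(f)),\ 1-A'(x(f))\big),\qquad g\text{ weighs }\frac1{k-1}\big(A(y^-(g)),\ A'(y^+(g))\big).$$

Two faces of colour $p$ do not fit together, since each weighs at least $\frac23$. Consecutive values of $A$, and of $A'$, differ by the factor $k>k-1$. So $f$ and $g$ fit in these two coordinates if and only if $y(g)$ is a prefix of $x(f)$. Moreover, any $k-1$ faces $g$ with this property fit together with $f$. They also fit in these coordinates if no face of colour $p$ is present.

Thus the coordinates of $p$ express agreement in the positions strictly between $p$ and $j$. The coordinates of $j$ express agreement in the positions strictly between $j$ and $p$. These are all the common positions, and $(*)$ follows. □

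A packing algorithm with a factor below $k/2$ must produce many bins with at least three objects, but it may choose which ones. The next proof hides a given witness among random ones to take this choice away. Its second half is a hardness self-amplification argument of the kind studied in [13].

**Lemma 6.2.** *Suppose that a possibly randomized algorithm runs in time $n^{1+o(1)}$ and returns, on the instances of an encoding, solutions of expected size at most $(k/2-\eta)\mathrm{opt}+o(\mathrm{opt})$, where $\eta>0$. Then the listing problem is easy.*

**Proof.** Put $s=\lceil m/\log^2m\rceil$ and $t=\lceil2k^2/\eta\rceil s$. For large $m$ we have $t\le m$. A *trial* consists of four steps.

1. Select $s$ positions of each list uniformly at random. Draw $\tau\in\Sigma$ uniformly and add $\tau_i$ to the selected entries of list $i$.
2. Add the components of $t-1$ independent uniform elements of $\Sigma'$.
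3. Shuffle all these objects, encode them, and run the packing algorithm.
4. For each triple of objects sharing a bin, compute its witness by (E2) and subtract $\tau$. Report the result if all its components occur in the lists.

A trial takes time $m^{1+o(1)}$.

First consider an instance made of $t$ independent uniform draws from $\Sigma'$ and at most $ks$ further objects independent of them. Call a draw *exposed* if three of its components share a bin. By (E1) we have $t\le\mathrm{opt}\le t+ks$.

If the returned solution $P$ has $b$ bins with at least three objects, then $kt\le2|P|+kb$. Consequently
$$k\,\mathbb E b\ge kt-(k-2\eta)(t+ks)-o(t)\ge2\eta t-k^2s-o(t).$$
At most $ks$ of these bins contain one of the further objects. By (E3), an expected number $o(t)$ of the others mix different draws. Each remaining one exposes a draw, and a draw is exposed by at most $k$ bins. The expected number of exposed draws is therefore at least
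$$\frac{2\eta t-2k^2s-o(t)}{k^2}\ge\frac{(\eta-o(1))\,t}{k^2}.$$
By symmetry, each particular draw is exposed with probability at least $\eta/(2k^2)$ for large $m$.

Now fix one position in each list, and condition on these entries forming a witness $\sigma$. Let $g(Y)$ be the probability that a trial reports $\sigma$, given that it selects these positions and that the other selected entries are $Y$.

For uniform $Y$, the element $\sigma+\tau$ is uniform in $\Sigma$ and independent of the shifted entries $Y$. With probability at least $\frac12$ it lies in $\Sigma'$, and then it is one of $t$ independent uniform draws. Hence
$$\mathbb E\,g(Y)\ge\pi:=\eta/(4k^2).$$

For the given lists, let $G$ be the average of $g$ over all selections of $s-1$ further positions per list. This is a $U$-statistic: it is an average of random variables, each of which is the mean of $\ell=\lfloor(m-1)/(s-1)\rfloor$ independent copies of $g(Y)\in[0,1]$. Hoeffding's inequality for such averages [14, Section 5] gives
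$$\Pr[G<\pi/2]\le\exp(-\ell\pi^2/2)=\exp(-\Omega(\log^2m)).$$
There are $m^k$ choices of positions. So with probability $1-o(1)$, we have $G\ge\pi/2$ for all witnesses in the lists simultaneously.

In that case a trial reports any given one of them with probability at least $(s/m)^k\pi/2=\Omega(\log^{-2k}m)$. Thus $\lceil\log^{2k+2}m\rceil$ independent trials report all of them with probability $1-o(1)$. □

**Theorem 6.3.** *Consider possibly randomized algorithms with running time $n^{1+o(1)}$ and asymptotic approximation factor $\rho$ in expectation.*

1. *Under Hypothesis A, $\rho\ge\frac32$ for every $d\ge2$, even for polynomially bounded weights.*
2. *Under Hypothesis B$_k$ with $k=\lfloor\sqrt d\rfloor\ge3$, we have $\rho\ge\lfloor\sqrt d\rfloor/2$, even for polynomially bounded weights.*
3. *Under Hypothesis B$_k$ with $k=\lfloor d/2\rfloor\ge3$, we have $\rho\ge\lfloor d/2\rfloor/2\ge(d-1)/4$ for real weights.*

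**Proof.** Combine Lemmas 6.1 and 6.2, filling unused coordinates with zeros. In the first two cases the instances built by a trial satisfy $c\le n^4$ for large $m$. □

For the small dimensions excluded in parts 2 and 3, the bounds stated in the introduction are at most $1$ and hold trivially.

## 7. Concluding remarks

The closest earlier algorithm is that of Bansal, Eliáš and Khan [3]. It attains the asymptotic factor $(d+1)/2+\varepsilon$, and the absolute factor $\frac32+\varepsilon$ for $d=2$, in polynomial time. The use of bins with slack in all coordinates but one, together with matching, is theirs. What is new here is the near-linear running time, the smaller factors for large $d$, and the lower bounds. A related connection between $k$-SUM and approximating two-dimensional knapsack appears in [8].

Three limitations should be stated. First, unlike the algorithm of [5], ours has very large constants, because Simple enumerates multiplicities of configurations. Second, the lower bound $(d-1)/4$ uses exponentially small weights at unit cost, and Theorem 4.5 shows that it cannot hold for polynomially bounded weights when $d$ is large. Third, the lower bounds rest on average-case hypotheses, and we do not know how to derive them from worst-case ones.

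It also remains open to determine the additive constant in $d/4+O(1)$. The first unsettled case is $d=3$, where under Hypothesis A the best near-linear factor lies between $\frac32$ and $2$.
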